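# Spikes versus Accuracy in the Alexiewicz Topology: A Coding Theorem for Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaky integrate-and-fire (LIF) neuron with signed spikes is a quantizer in the Alexiewicz norm. A feed-forward network of such neurons therefore realizes a linear map $W$ up to a bounded error. Lowering the thresholds reduces this error but costs spikes. We determine the optimal trade-off for every $m\times n$ matrix $W$, up to one logarithmic factor. A single layer of $n+m$ laterally connected LIF neurons keeps the Alexiewicz error below $\varepsilon$ on all inputs with at most $2\gamma_2(W)/\varepsilon$ spikes per unit of input mass. Here $\gamma_2$ is the norm of factorization through Hilbert space. Conversely, every code with $M$ neurons and a linear readout needs $\Omega(\gamma_2(W)/(\varepsilon\log 2M))$ spikes per unit of mass, whatever its neuron model or depth, and even if it knows the input in advance. The same law holds for prescribed input rates per channel. For orthogonal matrices the gain over channel-wise quantization can be of order $\sqrt n$. We also treat multichannel filters. In particular, the spike cost of a scalar filter is the area under its leak-weighted magnitude response, up to logarithmic factors, and two neurons with synaptic delays attain it.

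## 1 Introduction

Spiking neural networks (SNNs) represent signals by discrete events, most often generated by leaky integrate-and-fire (LIF) neurons [4]. Their appeal for neuromorphic sensing and computing is that communication takes place only when a spike occurs. The basic quantitative question about them is thus how many spikes a given accuracy requires.

Moser and Lunglmayr [1] identified a suitable notion of accuracy. They showed that a LIF neuron with *reset-to-mod* is a quantizer in the leaky Alexiewicz norm. From this they derived an error bound for feed-forward SNNs that does not depend on the number of spikes, and they named information coding and feedback loops as directions for this theory. For a single neuron they later proved that the output mass never exceeds the input mass, and that without leakage the neuron is maximally sparse [2, 3].

For networks, the bound of [1] propagates errors through the absolute values of the weights. Absolute row sums also govern the recent tracking bounds of [5], and the spiking control loops of [6] encode each channel separately. An error bound alone cannot tell whether such designs are good, since the error can be scaled down at the price of more spikes. The quantity of interest is the product of error and spike count.

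We determine its optimal value. For a linear map $W$ on spike trains and $M\ge n+m$ neurons,

$$
\frac{\gamma_2(W)}{500\,\ln(200M)}\;\le\;\text{optimal value of }\ \frac{\text{error}\times\text{spikes}}{\text{input mass}}\;\le\;2\,\gamma_2(W).
$$

The upper bound is attained by ordinary LIF neurons, with no latency and for every leakage. The lower bound holds for arbitrary encoders. Since $\gamma_2$ equals hereditary discrepancy up to logarithmic factors [12], the link with discrepancy along the time axis observed in [1] has a counterpart across channels.

Our networks belong to the family of spike coding networks of Boerlin, Machens and Denève [7], see also [8]. Lateral weights given by a Gram matrix, and the fact that each spike lowers a quadratic error, are due to them and are closely related to matching pursuit [10]. Kushnir and Denève [9] study how such networks save spikes on low-dimensional or temporally structured inputs. The new ingredient here is to provide one neuron for each vector on *both* sides of an optimal factorization of $W$. One group controls the output error. The other limits how fast the input can raise the quadratic error, and thereby bounds the number of spikes.

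Our converse combines an optimality condition in the style of John's theorem [18] with the tent functions of Kolmogorov and Tikhomirov [15]. Matching a factorization with a geometric lower bound is a pattern known from differential privacy [14]. Rate–distortion arguments for spike counts appear in [11], for rate-coded attention. We know of no earlier characterization of the spike cost of a general matrix or filter.

Section 2 fixes the model. Section 3 extends the quantization theorem from a neuron to a network and proves the coding theorem. Section 4 treats filters, and Section 5 works out examples. Auxiliary proofs are in the appendices.

## 2 Preliminaries

Let $\mathbb S^n$ be the space of $n$-channel spike trains, that is, finite sums $\eta=\sum_k x_k\delta_{t_k}$ with $x_k\in\mathbb R^n$ and distinct times $t_k\ge0$. The *mass* of $\eta$ is $\|\eta\|_1=\sum_k\|x_k\|_1$, and $\eta_j$ denotes the $j$-th channel. For a leakage $\alpha\in[0,\infty)$ put

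$$
\eta^\alpha(t)=\sum_{t_k\le t}e^{-\alpha(t-t_k)}x_k,\qquad \|\eta\|_{A,\alpha}=\sup_t\|\eta^\alpha(t)\|_\infty .
$$

This is the leaky Alexiewicz norm of [1], maximized over the channels. We write $\|\cdot\|$ for the Euclidean norm, $\|W\|_\infty$ for the largest absolute row sum, and $\|W\|_{\rm tr}$ for the sum of the singular values.

A single *reset-to-mod* neuron with threshold $\vartheta$ emits amplitudes in $\vartheta\mathbb Z$. By [1] and [2, Theorem 1],

$$
\|\mathrm{LIF}_{\vartheta,\alpha}(\eta)-\eta\|_{A,\alpha}<\vartheta,\qquad \|\mathrm{LIF}_{\vartheta,\alpha}(\eta)\|_1\le\|\eta\|_1. \tag{1}
$$

A *network* of $M$ LIF neurons with threshold $1$ is given by input weights $F\in\mathbb R^{M\times n}$, an interaction matrix $G\in\mathbb R^{M\times M}$ with unit diagonal, and a readout $D\in\mathbb R^{m\times M}$. If $s\in\mathbb S^M$ collects its spikes, the output is $Ds$ and the membrane potentials are

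$$
u=(F\eta-Gs)^\alpha. \tag{2}
$$

As long as some neuron has $|u_k|\ge1$, one such neuron fires a unit spike of sign $\operatorname{sgn}u_k$, and (2) is updated. We call this instantaneous process a *cascade*. The order of firing is arbitrary. The diagonal of $G$ is the reset, and the other entries are the negated lateral weights.

We regard an input impulse $x\delta_t$ as the limit of a short current pulse. Its injected part $\theta x$ grows from $\theta=0$ to $\theta=1$ in zero time, and the injection pauses for a cascade whenever a threshold is reached. For one neuron this is exactly *reset-to-mod*. Impulses applied all at once are discussed after Theorem 1. The feed-forward SNNs of [1] correspond to triangular $G$, with impulses applied at once and neurons served layer by layer.

If $G$ is invertible and all cascades end, then (2) gives

$$
\|Ds-W\eta\|_{A,\alpha}\le\|DG^{-1}\|_\infty,\qquad W:=DG^{-1}F. \tag{3}
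$$

So every feed-forward SNN in this model is a linear map up to a bounded error, and linear maps are the natural targets. For the lower bounds we admit far more than networks.

**Definition.** A *spike code* for $W\in\mathbb R^{m\times n}$ with $M$ neurons and error $\varepsilon$ consists of a matrix $D\in\mathbb R^{m\times M}$ and an arbitrary map $\eta\mapsto s$ from $\mathbb S^n$ to the trains in $\mathbb S^M$ with integer amplitudes, such that $\|Ds-W\eta\|_{A,\alpha}\le\varepsilon$ for all $\eta$.

The map need not be causal. The number of spikes of a code is $\|s\|_1$. For a network we count all unit firings, $\#s\ge\|s\|_1$, including those that cancel within a cascade. Graded spikes with $Q$ possible amplitudes, each counted once, are covered by replacing $M$ with $MQ$.

## 3 How Many Spikes Does a Given Accuracy Require?

We ask two things of a spiking realization of $W$.

> *Accuracy.* On every output channel the Alexiewicz error is at most $\varepsilon$, however long the input is.
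>
> *Sparsity.* The number of spikes is at most proportional to the input mass, with a factor as small as possible.

To allow for channels of unequal activity, fix a compact convex set $\mathcal R\subset[0,\infty)^n$ that contains a strictly positive vector. An input *has budget $N$* if there is $r\in\mathcal R$ with $\|\eta_j\|_1\le Nr_j$ for all $j$. If $\mathcal R$ is the probability simplex, this means $\|\eta\|_1\le N$. If $\mathcal R=\{r\}$, each channel has its own prescribed rate. For a code or network, $S(N)$ denotes the supremum of the number of spikes over all inputs with budget $N$.

### 3.1 Factorization Norms

A *factorization* of $W\neq0$ consists of vectors $a_1,\dots,a_n,b_1,\dots,b_m$ in a Euclidean space with $W_{ij}=\langle b_i,a_j\rangle$ and $\|b_i\|\le1$. Define

$$
\kappa=\kappa_{\mathcal R}(W)=\inf_{\text{factorizations}}\ \max_{r\in\mathcal R}\ \sum_j r_j\|a_j\|. \tag{4}
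$$

For the simplex, $\kappa=\inf\max_j\|a_j\|$ is the classical norm $\gamma_2(W)$, which can be computed by semidefinite programming [12, 13].

At an optimum the two families of vectors balance each other. Write $\hat a_j=a_j/\|a_j\|$, with $\hat a_j=0$ if $a_j=0$. For the proof see Appendix A.

**Lemma 1 (Balanced Factorization).** *The infimum (4) is positive and is attained in $\mathbb R^n$. For a minimizer there are $r\in\mathcal R$ and a probability vector $q$ such that*

$$
\sum_j r_j\,a_j\hat a_j^{\mathsf T}=\kappa T,\qquad T:=\sum_i q_i\,b_ib_i^{\mathsf T},\qquad \operatorname{tr}T=1. \tag{5}
$$

Fix such a choice, and let $\rho\ge1$ be the reciprocal of the largest eigenvalue of $T$. It plays the role of an effective rank.

### 3.2 Network Quantization

Both inequalities in (1) extend to every positive semidefinite interaction matrix, with constants that do not depend on the size of the network.

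**Theorem 1 (Network Quantization).** *Let $G$ be symmetric positive semidefinite with unit diagonal. Drive the network by $G\zeta$ with $\zeta\in\mathbb S^M$, so that $u=(G(\zeta-s))^\alpha$. Then, for every firing order, all cascades end and*

$$
\|G(\zeta-s)\|_{A,\alpha}<1,\qquad \#s\le2\|\zeta\|_1 .
$$

*Proof.* Write $G_{kl}=\langle v_k,v_l\rangle$ with unit vectors $v_k$. At each stage of the process let $z=\sum_k(\zeta_k-s_k)^\alpha v_k$, counting the charge injected and the spikes fired so far. Then $u_k=\langle v_k,z\rangle$. The energy $E=\|z\|^2$ starts at zero and changes in three ways.

* *Leakage.* Between impulses $z$ is multiplied by a factor in $(0,1]$. No neuron fires and $E$ does not increase.
* *Spike.* When neuron $k$ fires, $z$ becomes $z-\operatorname{sgn}(u_k)v_k$. So $E$ changes by $1-2|u_k|\le-1$.
* *Charge.* While an impulse $x$ of $\zeta$ is being injected, all $|u_k|\le1$. So $dE/d\theta=2\sum_kx_ku_k\le2\|x\|_1$.

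Since $E\ge0$, the number of spikes at any stage is at most $2\|\zeta\|_1$. In particular the processing of each impulse ends, and it ends with $\|u\|_\infty<1$. $\square$

The same estimates cover three variants of the model.

* If impulses are applied at once, an impulse $x$ raises $E$ by at most $2\|x\|_1+\|x\|_1^2$. Hence $\#s\le3\|\zeta\|_1$ whenever each impulse has mass at most $1$.
* If $\zeta$ is an integrable analog current, then $dE/dt\le2\|\zeta(t)\|_1$ between spikes, so $\#s\le2\int\|\zeta(t)\|_1dt$.
* If only positive spikes are available, replace each neuron by two neurons with vectors $v_k$ and $-v_k$.

The bounds are also stable under the additive noise and the threshold deviations considered in [1].

**Corollary 1 (Noise and Threshold Deviations).** *In Theorem 1 let neuron $k$ have threshold $\vartheta_k$ and receive an additional input $\nu_k$, where $|\vartheta_k-1|+\|\nu_k\|_{A,\alpha}\le\delta<1/2$. Then*

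$$
\|G(\zeta-s)\|_{A,\alpha}\le1+\delta,\qquad \#s\le\frac{2(1+\delta)}{1-2\delta}\,\|\zeta\|_1 .
$$

*Proof.* Now $u_k=\langle v_k,z\rangle+\nu_k^\alpha$. A spike of sign $\sigma$ requires $\sigma\langle v_k,z\rangle\ge1-\delta$, so it lowers $E$ by at least $1-2\delta$. Outside cascades, $|\langle v_k,z\rangle|\le1+\delta$ for all $k$. The rest is unchanged. $\square$

### 3.3 The Coding Theorem

We need two counting estimates, proved in Appendix B.

**Lemma 2 (Counting).** *(i) For real $R\ge1$, at most $(200R)^Se^{J/(99R)}$ vectors $w\in\mathbb Z^J$ satisfy $\|w\|_1\le S$. (ii) A subset of $\{\pm1\}^B$ of Hamming diameter at most $B/4$ has at most $2^Be^{-B/8}$ elements.*

**Theorem 2 (Coding Theorem).** *Let $W\in\mathbb R^{m\times n}$ be nonzero, $\kappa=\kappa_{\mathcal R}(W)$, $\varepsilon>0$ and $\alpha\in[0,\infty)$.*

*(a) There is a network of at most $n+m$ LIF neurons such that $\|Ds-W\eta\|_{A,\alpha}<\varepsilon$ for all $\eta$, and*

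$$
S(N)\le\frac{2\kappa N}{\varepsilon}\qquad\text{for all }N.
$$

*(b) There is $N_0=N_0(W,\mathcal R)$ such that every spike code for $W$ with $M$ neurons and error $\varepsilon$ satisfies*

$$
S(N)\ge\frac{\kappa N}{500\,\varepsilon\,\ln(200R)}\qquad\text{for all }N\ge N_0\varepsilon,
$$

*where $R=\max\{1,M/\rho\}\le M$.*

*Proof of (a).* Take an optimal factorization. Append the coordinate $(1-\|b_i\|^2)^{1/2}$ to $b_i$ and the coordinate $0$ to $a_j$, so that all $b_i$ become unit vectors. Introduce an *input-side* neuron with vector $\hat a_j$ for each $a_j\ne0$, and an *output-side* neuron with vector $b_i$ for each $i$. Call these vectors $v_k$ and set

$$
F_{kj}=\langle v_k,a_j\rangle/\varepsilon,\qquad G_{kl}=\langle v_k,v_l\rangle,\qquad D_{ik}=\varepsilon\langle b_i,v_k\rangle. \tag{6}
$$

Then $F\eta=G\zeta$, where $\zeta$ equals $\|a_j\|\eta_j/\varepsilon$ on the $j$-th input-side neuron and vanishes on the output side. The potential of the $i$-th output-side neuron is $(W\eta-Ds)_i^\alpha/\varepsilon$. Theorem 1 now gives the error bound and

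$$
\#s\le\frac2\varepsilon\sum_j\|a_j\|\,\|\eta_j\|_1\le\frac{2\kappa N}{\varepsilon}. \qquad\square
$$

*Proof of (b).* We drive each eigendirection of $T$ with random signs, at a rate proportional to its eigenvalue, and show that the spikes must reveal most of these signs. Put $S=S(N)$, which we may assume to be finite.

*Step 1: the inputs.* Choose coordinates in which $T$ is diagonal. The index $k$ runs over its positive eigenvalues $\lambda_k$. Since $\rho\lambda_k\le1$, the integers $\ell_k=\lceil1/(\rho\lambda_k)\rceil$ satisfy

$$
1\le\rho\lambda_k\ell_k\le2. \tag{7}
$$

Let $L_0$ be a common multiple of the numbers $2\ell_k$, and let $L$ be the largest multiple of $L_0$ with $10\,\varepsilon\rho L\le\kappa N$. For each $k$, cut $\{1,\dots,L\}$ into consecutive blocks of length $2\ell_k$ and give every block a sign. By (7) and $\sum_k\lambda_k=1$, the total number of signs is

$$
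B=\sum_k\frac{L}{2\ell_k}\ge\frac{\rho L}{4}.
$$

For a sign pattern $\xi\in\{\pm1\}^B$, let $g_k(\tau)$ equal the sign of the block on its first half and the opposite sign on its second half. The remaining coordinates of $g(\tau)$ are zero. With a spacing $\Delta>0$ to be fixed in Step 4, define

$$
\eta^{(\xi)}=\sum_{\tau=1}^Lx(\tau)\,\delta_{\tau\Delta},\qquad x_j(\tau)=\frac{8\varepsilon\rho}{\kappa}\,r_j\,\langle\hat a_j,g(\tau)\rangle .
$$

*Step 2: their mass.* For uniformly random $\xi$ and fixed $\tau$, the $g_k(\tau)$ are independent symmetric signs. Hence $\mathbb E|\langle\hat a_j,g(\tau)\rangle|\le1$. Successive stretches of $L_0$ steps are independent and identically distributed. By the law of large numbers, if $N/\varepsilon$ is large, at least half of the patterns satisfy

$$
\sum_\tau|\langle\hat a_j,g(\tau)\rangle|\le\frac{5L}{4}\qquad\text{for all }j.
$$

Call these patterns *admissible*. For them $\|\eta^{(\xi)}_j\|_1\le10\varepsilon\rho Lr_j/\kappa\le Nr_j$, so they are encoded with at most $S$ spikes.

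*Step 3: separation of the outputs.* Let $P(\tau)=\sum_{\tau'\le\tau}g(\tau')$ and $Y(\tau)=\sum_{\tau'\le\tau}Wx(\tau')$. By (5), $\sum_ja_jx_j(\tau)=8\varepsilon\rho\,Tg(\tau)$. Thus $Y_i(\tau)=8\varepsilon\rho\,\langle b_i,TP(\tau)\rangle$. For two patterns $\xi,\xi'$, the definition of $T$ gives

$$
\sum_iq_i\big(Y_i(\tau)-Y_i'(\tau)\big)^2=64\,\varepsilon^2\rho^2\sum_k\lambda_k^3\big(P_k(\tau)-P_k'(\tau)\big)^2 .
$$

On each block, $P_k$ is the sign of the block times the tent $1,2,\dots,\ell_k,\ell_k-1,\dots,0$. The squares of these values add up to $\ell_k(2\ell_k^2+1)/3\ge2\ell_k^3/3$. Summing over $\tau$ and using (7), we obtain

$$
\sum_{\tau=1}^L\|Y(\tau)-Y'(\tau)\|_\infty^2\ \ge\ \frac{512\,\varepsilon^2}{3\rho}\,d_H(\xi,\xi'), \tag{8}
$$

where $d_H$ is the Hamming distance.

*Step 4: code words.* Let $s$ encode an admissible $\eta=\eta^{(\xi)}$. Its *word* is the vector in $\mathbb Z^{ML}$ of the net spike counts of all neurons in the intervals $[0,\Delta],(\Delta,2\Delta],\dots,((L-1)\Delta,L\Delta]$. The word has $\ell^1$-norm at most $S$, and it determines $(Ds)^0(\tau\Delta)$ for all $\tau\le L$. For $t\le L\Delta$,

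$$
\big\|(Ds-W\eta)^\alpha(t)-(Ds-W\eta)^0(t)\big\|_\infty\le\alpha L\Delta\big(S\max|D_{ik}|+\|\eta\|_1\max|W_{ij}|\big).
$$

The bracket does not depend on $\Delta$. Fix $\Delta$ so small that the right side is at most $\varepsilon/2$ for all admissible patterns. Then $\|(Ds)^0(\tau\Delta)-Y(\tau)\|_\infty\le3\varepsilon/2$.

If two admissible patterns have the same word, the left side of (8) is therefore at most $9\varepsilon^2L$. This gives

$$
d_H(\xi,\xi')\le\frac{27}{512}\,\rho L\le\frac B4 .
$$

*Step 5: counting.* By Lemma 2(ii), at least $\frac12e^{B/8}\ge\frac12e^{\rho L/32}$ different words occur. By Lemma 2(i) and $M/R\le\rho$, at most $(200R)^Se^{\rho L/99}$ are available. For large $N/\varepsilon$ it follows that

$$
S\ln(200R)\ge\Big(\frac1{32}-\frac1{99}\Big)\rho L-\ln2\ \ge\ \frac{\rho L}{48}\ \ge\ \frac{\kappa N}{500\,\varepsilon}.
$$

The last step uses $\rho L\sim\kappa N/(10\varepsilon)$. All conditions on the size of $N/\varepsilon$ depend only on $W$ and $\mathcal R$. $\square$

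The lower bound does not depend on negative or fractional input amplitudes once $\varepsilon\ge\|W\|_\infty$. Suppose a code works only for inputs with nonnegative integer amplitudes. Quantize a general input with threshold $1$, encode the positive and negative parts separately, and subtract. By (1), this gives a code for all inputs with error at most $3\varepsilon$ and at most $2S(N)$ spikes. So (b) holds with $3000$ in place of $500$.

From now on $\mathcal R$ is the simplex, so that $\kappa=\gamma_2(W)$. By (3), Theorem 2 applies to every feed-forward SNN and shows that depth saves at most a logarithmic factor.

**Corollary 2 (One Layer Suffices).** *Suppose an SNN with $M$ neurons and any depth realizes $W$ with error $\varepsilon$ and fires at most $c\|\eta\|_1$ spikes on every input. Then*

$$
c\,\varepsilon\ge\frac{\gamma_2(W)}{500\ln(200M)}.
$$

*The network (6) achieves the same error with at most $1000\ln(200M)\,c\,\|\eta\|_1$ spikes. Its outputs on $\eta$ and $\eta+\nu$ differ by less than $\|W\nu\|_{A,\alpha}+2\varepsilon$ in the Alexiewicz norm.*

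The hereditary discrepancy $\operatorname{herdisc}(W)$ is the maximum, over column submatrices $W'$, of $\min_\xi\|W'\xi\|_\infty$, where $\xi$ ranges over sign vectors. By [12], for $m\ge2$ and an absolute constant $C$,

$$
\frac{\gamma_2(W)}{C\log m}\le\operatorname{herdisc}(W)\le C\sqrt{\log m}\;\gamma_2(W).
$$

So the optimal number of spikes per unit of mass is also $\operatorname{herdisc}(W)/\varepsilon$, up to logarithmic factors in $m$ and $M$.

Two further statements, proved in Appendix C, delimit Theorem 2. The first shows that absolute row sums give the exact answer when no neuron sees more than one input channel.

**Proposition 1 (Channel-Wise Encoding).** *Suppose a network realizes $W$ with error $\varepsilon$ and each row of $F$ has at most one nonzero entry. Then, for any interaction matrix, $S(N)\ge\lfloor\|W\|_\infty N/\varepsilon\rfloor$. Independent neurons attain this bound.*

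The second shows that the dependence on $M$ in Theorem 2(b) is real.

**Proposition 2 (Large Populations).** *For every integer $k\ge1$ there is a causal spike code for $W$ with $M=(2n+2m+1)^k$ neurons, error $2\varepsilon$, and*

$$
S(N)\le\Big(\frac{2\gamma_2(W)}{k}+\max_{i,j}|W_{ij}|\Big)\frac N\varepsilon .
$$

For a normalized Hadamard matrix and $k=\lceil\sqrt n\rceil$, this gains a factor of order $\sqrt n$ while $\ln M=O(\sqrt n\ln n)$. Hence the factor $\ln(200M)$ in the general lower bound cannot be replaced by any smaller power of it.

## 4 Filters and the Area under the Frequency Response

We now let the target mix time steps as well as channels. Time is discrete, $t=0,1,2,\dots$, and the leak factor is $\beta=e^{-\alpha}\in[0,1)$. The case $\beta=0$ gives the maximum norm. Inputs $x=(x_t)$ have finite support. The target is $h*x$ for a nonzero filter $h_0,\dots,h_{\ell-1}\in\mathbb R^{m\times n}$.

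The Alexiewicz norm of $h*x$ is the maximum norm of $f*x$, where $f_t=\sum_{l\le t}\beta^{t-l}h_l$. The frequency response of $f$ is

$$
K(\omega)=\sum_{t\ge0}f_te^{-it\omega}=\frac{H(\omega)}{1-\beta e^{-i\omega}},\qquad H(\omega)=\sum_lh_le^{-il\omega}.
$$

For probability vectors $p\in\mathbb R^n$ and $q\in\mathbb R^m$, let $P=\operatorname{diag}p$ and $Q=\operatorname{diag}q$. Define

$$
\Gamma=\max_{p,q}\ \frac1{2\pi}\int_{-\pi}^{\pi}\big\|Q^{1/2}K(\omega)P^{1/2}\big\|_{\rm tr}\,d\omega. \tag{9}
$$

For constant $K$ this is the dual formula for $\gamma_2$ [13]. For a scalar filter, $\Gamma$ is the mean of $|K(\omega)|$. We call $L=\lceil\ell+1/(1-\beta)\rceil$ the *memory* of the problem.

A *network with delays* has finitely many nonzero matrices $F_l,G_l,D_l$, $l\ge0$, with unit diagonal in $G_0$. Its output is $D*s$ and its potentials are

$$
u_t=\beta u_{t-1}+\sum_{l\ge0}(F_lx_{t-l}-G_ls_{t-l}). \tag{10}
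$$

In each step the leakage and the terms with $l\ge1$ act first and are followed by a cascade. Then $x_t$ is injected as in Section 2.

The next lemma replaces the factorization. For the proof see Appendix D.

**Lemma 3 (Stationary Factorization).** *For every $\Gamma'>\Gamma$ there are real $(n+m)\times(n+m)$ matrices $C_l$, $l\in\mathbb Z$, and unit vectors $v_{k,t}$ in a real Hilbert space, such that*

1. *$\langle v_{k,t},v_{k',t'}\rangle=(C_{t-t'})_{kk'}$;*
2. *the lower left $m\times n$ block of $C_l$ is $f_l/\Gamma'$ for all $l\ge0$;*
3. *$C_l=\beta C_{l-1}$ for all sufficiently large $l$.*

**Theorem 3 (Coding Theorem for Filters).** *Let $\varepsilon>0$.*

*(a) For every $\Gamma'>\Gamma$ there is a network of $n+m$ LIF neurons with delays such that, for all inputs,*

$$
\|D*s-h*x\|_{A,\alpha}\le\varepsilon,\qquad \#s\le\frac{2\Gamma'}{\varepsilon}\,\|x\|_1 .
$$

*(b) Consider any encoder $x\mapsto(s_t)_{t\ge0}$ with $s_t\in\mathbb Z^M$, and any decoder, possibly nonlinear, whose output $y_t$ depends only on $s_0,\dots,s_t$. If $\|y-h*x\|_{A,\alpha}\le\varepsilon$ for all $x$, then for all sufficiently large $N$,*

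$$
S(N)\ge\frac{\Gamma N}{40\,\varepsilon\,\ln(enL)\,\ln(400ML)} .
$$

*Proof of (a).* Take the matrices of Lemma 3. Put $G_0=C_0$ and $G_l=C_l-\beta C_{l-1}$ for $l\ge1$. Only finitely many $G_l$ are nonzero. Let $F_l$ be $\Gamma'/\varepsilon$ times the first $n$ columns of $G_l$, and let $D_l$ be $\varepsilon$ times its last $m$ rows. With $\zeta_t=(\Gamma'x_t/\varepsilon,\,0)$, the recursion (10) has the solution

$$
u_t=\sum_{l\ge0}C_l(\zeta-s)_{t-l}.
$$

Let $z=\sum_{k,t'}(\zeta-s)_{k,t'}v_{k,t'}$, counting the charge and the spikes so far. At every stage of step $t$, the potential of neuron $k$ is $\langle v_{k,t},z\rangle$. Passing to the next step changes the vectors $v_{k,t}$ but leaves $z$ unchanged. As in Theorem 1, every spike lowers $\|z\|^2$ by at least $1$, and injecting $\zeta_t$ adds at most $2\|\zeta_t\|_1$. Therefore $\#s\le2\|\zeta\|_1=2\Gamma'\|x\|_1/\varepsilon$, and every step ends with $\|u_t\|_\infty<1$.

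By property 2, the last $m$ entries of $\varepsilon u_t$ equal $\sum_{l\ge0}\beta^l(h*x-D*s)_{t-l}$. This gives the error bound. $\square$

*Proof of (b).* Let $p,q$ attain (9). Let $Z$ be convolution with $(Q^{1/2}f_tP^{1/2})_t$, acting from inputs supported on $\{0,\dots,L-1\}$ to square-summable sequences. Write its singular value decomposition as $Z=\sum_\nu\sigma_\nu\varphi_\nu\psi_\nu^{\mathsf T}$, with at most $nL$ positive singular values in decreasing order.

Each of the $L$ block columns of $Z$ contains the whole impulse response. Fourier transformation in both time variables therefore gives

$$
L\,Q^{1/2}K(\omega)P^{1/2}=\sum_\nu\sigma_\nu\,\hat\varphi_\nu(\omega)\,\hat\psi_\nu(\omega)^*.
$$

Take trace norms and integrate. The Cauchy–Schwarz inequality and Parseval's identity yield $L\Gamma\le\sum_\nu\sigma_\nu$. Since $\sum_{\nu\le nL}1/\nu\le\ln(enL)$, there is an index $B$ with

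$$
B\sigma_B\ge\frac{L\Gamma}{\ln(enL)}. \tag{11}
$$

For $\xi\in\{\pm1\}^B$ define the burst

$$
x^{(\xi)}=c\,P^{1/2}\sum_{\nu\le B}\xi_\nu\psi_\nu,\qquad c=\frac{4\varepsilon}{\sigma_B}\sqrt{\frac LB}.
$$

By Cauchy–Schwarz its mass is at most $c\sqrt{LB}=4\varepsilon L/\sigma_B$.

Suppose the responses $f*x^{(\xi)}$ and $f*x^{(\xi')}$ differ by at most $2\varepsilon$ on all channels during the first $2L$ steps. After that their difference is multiplied by $\beta$ in each step, because $L\ge\ell$. Since $\beta^2/(1-\beta^2)\le L$,

$$
4c^2\sigma_B^2\,d_H(\xi,\xi')\le\Big\|cZ\sum_{\nu\le B}(\xi_\nu-\xi'_\nu)\psi_\nu\Big\|^2\le4\varepsilon^2\cdot3L .
$$

Thus

$$
d_H(\xi,\xi')\le 3B/16\le B/4. \tag{12}
$$

Now take $J=\lfloor N\sigma_B/(4\varepsilon L)\rfloor$ consecutive frames of length $2L$, and place one burst at the start of each. All $2^{JB}$ resulting inputs have mass at most $N$. The word of such an input is $(s_0,\dots,s_{2LJ-1})\in\mathbb Z^{2MLJ}$. It determines the decoder output throughout the $J$ frames.

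Fix a word and the bursts of the first $j-1$ frames. Any two inputs compatible with these data have responses within $2\varepsilon$ of each other during frame $j$. That difference is caused by their $j$-th bursts alone. By (12) and Lemma 2(ii), at most $2^Be^{-B/8}$ choices remain for the $j$-th burst. So each word serves at most $2^{JB}e^{-JB/8}$ inputs, and at least $e^{JB/8}$ words occur.

Lemma 2(i), with $R=2ML$, now gives

$$
S(N)\ln(400ML)\ge\frac{JB}{8}-\frac J{99}\ge\frac{JB}{9}.
$$

For large $N$ we have $J\ge0.9\,N\sigma_B/(4\varepsilon L)$. Inserting (11) completes the proof. $\square$

Some dependence on the memory is unavoidable in (b). For the scalar identity filter, $\Gamma$ grows like $\ln(1/(1-\beta))$ as $\beta\to1$. Yet by (1) one neuron needs only $1/\varepsilon$ spikes per unit of mass.

## 5 Evaluation

We evaluate the bounds on three examples. All figures are worst-case spike counts per unit of input mass. They are derived from the theorems, without simulation.

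### 5.1 Orthogonal Layers

Let $W$ be an orthogonal $n\times n$ matrix, for instance a product of any number of orthogonal layers. Every factorization satisfies

$$
n=\sum_{i,j}W_{ij}\langle b_i,a_j\rangle\le\Big(\sum_i\|b_i\|^2\Big)^{1/2}\Big(\sum_j\|a_j\|^2\Big)^{1/2}\le n\max_j\|a_j\|.
$$

Taking the standard basis for the $b_i$ and the columns of $W$ for the $a_j$ shows that $\gamma_2(W)=1$. Equation (5) holds with uniform $r$ and $q$, so $\rho=n$. The network (6) becomes

$$
F=\frac1\varepsilon\begin{pmatrix}I\\W\end{pmatrix},\qquad G=\begin{pmatrix}I&W^{\mathsf T}\\W&I\end{pmatrix},\qquad D=\varepsilon\begin{pmatrix}W&I\end{pmatrix}.
$$

It fires at most $2/\varepsilon$ spikes. By Theorem 2(b), this is optimal up to a constant factor among all codes with $O(n)$ neurons.

Both halves of the network matter. Let $W$ be a normalized Hadamard matrix. The input side alone, rescaled to meet the error bound, needs $\sqrt n/\varepsilon$ spikes by Proposition 1. The output side alone answers a single impulse of mass $N$ with $n\lfloor N/(\varepsilon\sqrt n)\rfloor$ spikes, which is asymptotically the same rate. For $n=4096$, each half costs $64/\varepsilon$, while the coupled network costs at most $2/\varepsilon$.

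### 5.2 Integral Images

Let $W$ map a $k\times k$ sensor array to the sums over all rectangles anchored at one corner. Then $W=U\otimes U$, where $U$ is the $k\times k$ lower triangular matrix of ones. Pixel-wise encoding costs $k^2/\varepsilon$.

We use the square root factorization familiar from private counting [17]. The matrix $U$ is the square of the lower triangular Toeplitz matrix with entries $c_j=4^{-j}\binom{2j}{j}$, and $c_j^2\le1/(\pi j)$ for $j\ge1$. Taking tensor products gives

$$
\gamma_2(W)\le\Big(1+\frac1\pi\sum_{j=1}^{k-1}\frac1j\Big)^2 .
$$

For $k=256$ the network (6) fires fewer than $18/\varepsilon$ spikes, compared with $65536/\varepsilon$ for pixel-wise encoding.

### 5.3 Matched Filters

Let $\beta=0$ and let $h\in\{\pm1\}^\ell$ be a scalar filter. Quantizing its input by truncation requires a threshold of at most $\varepsilon/\ell$. Quantizing its output turns an impulse of mass $N$ into $\ell\lfloor N/\varepsilon\rfloor$ spikes. Both designs cost $\ell/\varepsilon$.

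By Parseval's identity $\Gamma\le\sqrt\ell$, so two coupled neurons need at most $3\sqrt\ell/\varepsilon$ spikes. The Rudin–Shapiro filters, whose length is a power of two, satisfy $|H|\le\sqrt{2\ell}$ [19]. For them $\Gamma\ge\sqrt{\ell/2}$, and Theorem 3(b) shows that the order $\sqrt\ell/\varepsilon$ is optimal up to logarithmic factors.

## 6 Outlook and Conclusion

The Alexiewicz norm specifies what it means for a spiking network to be accurate on inputs of unlimited length. We have determined what this accuracy costs. For a matrix the cost is a factorization norm, and for a filter it is an integral of the frequency response. In both cases one layer of LIF neurons, working causally, comes within logarithmic factors of every competing code. Although the error is measured in a non-Euclidean norm, these nearly optimal networks are built from inner products, and spectral analysis gives their spike count.

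The results have limits. We count spikes and treat the input synapses and the weighted readout as free. The lateral connections are in general dense, and they act instantaneously, one spike at a time. The numerical constants in the lower bounds have not been optimized.

Three questions remain open. The first is whether feed-forward networks can reach $\gamma_2(W)/\varepsilon$ up to logarithmic factors, or whether feedback is necessary. The second is how the law changes when synaptic operations are counted or a minimal lateral delay is imposed. The third is what replaces $\gamma_2$ for the nonlinear operators computed by neurons that fire only positive spikes.

## Appendix A: Proof of Lemma 1

Projecting the $b_i$ onto the span of the $a_j$ preserves the factorization. We may therefore work in $\mathbb R^n$. Since $\mathcal R$ contains a strictly positive vector, the sublevel sets of the objective in (4) are compact. So a minimizer exists, and $\kappa>0$ because $W\ne0$. At a minimizer $\max_i\|b_i\|=1$, since otherwise rescaling would lower the objective.

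Let $X$ be symmetric and let $t\ge0$ be small. The vectors $(I+tX)a_j$ and $(I+tX)^{-1}b_i$ still have inner products $W_{ij}$. After rescaling, minimality gives

$$
\Big(\max_{r\in\mathcal R}\sum_jr_j\|(I+tX)a_j\|\Big)\cdot\max_i\|(I+tX)^{-1}b_i\|\ge\kappa,
$$

with equality at $t=0$.

Let $\mathcal R_0$ be the set of $r\in\mathcal R$ with $\sum_jr_j\|a_j\|=\kappa$. Let $\mathcal Q_0$ be the set of probability vectors supported on $\{i:\|b_i\|=1\}$. The right derivative of each maximum is the largest derivative among its maximizers. Differentiating at $t=0$ thus yields

$$
\max_{r\in\mathcal R_0,\ q\in\mathcal Q_0}\operatorname{tr}\Big[X\Big(\sum_jr_ja_j\hat a_j^{\mathsf T}-\kappa\sum_iq_ib_ib_i^{\mathsf T}\Big)\Big]\ge0 .
$$

The matrices in parentheses form a compact convex set of symmetric matrices. No symmetric $X$ separates this set strictly from $0$, so it contains $0$. Finally, $\operatorname{tr}T=1$ because $q\in\mathcal Q_0$. $\square$

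## Appendix B: Proof of Lemma 2

(i) Put $y=1/(200R)$. The number in question is at most

$$
y^{-S}\sum_{w\in\mathbb Z^J}y^{\|w\|_1}=y^{-S}\Big(1+\frac{2y}{1-y}\Big)^J\le(200R)^Se^{J/(99R)}.
$$

(ii) The set lies in a Hamming ball of radius $B/4$. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-B/8}$ of the cube. $\square$

## Appendix C: Proofs of Propositions 1 and 2

*Proposition 1.* We adapt a standard adversary argument from distributed monitoring [16]. Consider any time after the last impulse, so that all potentials lie in $(-1,1)$. Let $I_j$ be the open interval of amplitudes on channel $j$ that bring no neuron to its threshold. It contains $0$.

Each neuron sees at most one channel, so no impulse $x\in\prod_jI_j$ triggers a spike. The error stays in $[-\varepsilon,\varepsilon]^m$ for all these impulses. Hence $\sum_{j:W_{ij}\ne0}|W_{ij}|\,|I_j|\le2\varepsilon$ for every $i$. Some $I_j$ therefore has an endpoint of modulus at most $\varepsilon/\|W\|_\infty$. An impulse with this amplitude triggers a spike. Repeating the argument $\lfloor\|W\|_\infty N/\varepsilon\rfloor$ times proves the lower bound.

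By (1), the bound is attained by one neuron per channel with threshold $\varepsilon/\|W\|_\infty$, followed by the readout $W$. $\square$

*Proposition 2.* Let $w=\max|W_{ij}|$. Hold back incoming impulses until their total mass reaches or exceeds $\varepsilon/w$. At that moment release their leaky sum as a single impulse. The resulting train $\eta'$ has at most $w\|\eta\|_1/\varepsilon$ impulses. It satisfies $\|\eta'\|_1\le\|\eta\|_1$ and $\|W(\eta-\eta')\|_{A,\alpha}\le\varepsilon$.

Run the network (6) on $\eta'$. It fires only at the times of these impulses. At each such time, split its spikes into groups of size $k$ and at most one smaller group. A group is a string of length $k$ over the at most $2(n+m)$ signed spikes and a blank. Provide one neuron for each string, whose readout is the sum of the readouts in the group. The number of spikes is at most $\#s/k+w\|\eta\|_1/\varepsilon$, and the error is at most $2\varepsilon$. $\square$

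## Appendix D: Proof of Lemma 3

Consider the continuous functions $\Phi$ on the circle whose values are positive semidefinite Hermitian matrices of size $n+m$, with $\Phi(-\omega)=\overline{\Phi(\omega)}$ and lower left block $K(\omega)$. They form a convex set. Let $d(\Phi)\in[0,\infty)^{n+m}$ be the mean of the diagonal of $\Phi$. We first find $\Phi$ such that all entries of $d(\Phi)$ are below $\Gamma'$.

Let $w=(p,q)$ be a strictly positive probability vector in $\mathbb R^{n+m}$. Put $V=\operatorname{diag}w$ and $Z(\omega)=\operatorname{diag}(q)^{1/2}K(\omega)\operatorname{diag}(p)^{1/2}$. Define

$$
\Phi_w=V^{-1/2}\begin{pmatrix}(Z^*Z)^{1/2}&Z^*\\Z&(ZZ^*)^{1/2}\end{pmatrix}V^{-1/2}.
$$

The singular value decomposition of $Z(\omega)$ shows that $\Phi_w(\omega)$ is positive semidefinite. The matrix square root is continuous and commutes with complex conjugation, so $\Phi_w$ belongs to our set. By (9),

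$$
\langle w,d(\Phi_w)\rangle=\frac1\pi\int_{-\pi}^{\pi}\|Z(\omega)\|_{\rm tr}\,d\omega\le2\sqrt{\|p\|_1\|q\|_1}\;\Gamma\le\Gamma. \tag{13}
$$

Suppose no $d(\Phi)$ had all entries below $\Gamma'$. Separation of convex sets would give a probability vector $w$ with $\langle w,d(\Phi)\rangle\ge\Gamma'$ for all $\Phi$. Mix $w$ with a small multiple of the uniform vector. Since $d(\Phi)\ge0$, the result is a strictly positive probability vector $w'$ with $\langle w',d(\Phi)\rangle>\Gamma$ for all $\Phi$. This contradicts (13).

Take $\Phi$ with all entries of $d(\Phi)$ below $\Gamma'$, and let $\chi(\omega)=|1-\beta e^{-i\omega}|^2>0$. The off-diagonal blocks of $\chi\Phi$ are trigonometric polynomials. Replace its diagonal blocks by Fejér means of high order. This changes $\Phi$ uniformly by at most a prescribed $\theta>0$ in operator norm, and adding $\theta I$ restores positive semidefiniteness. For small $\theta$ the diagonal means remain below $\Gamma'$. Add a constant nonnegative diagonal matrix to make them equal to $\Gamma'$. Now $\chi\Phi$ is a trigonometric polynomial.

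Set

$$
C_l=\frac1{2\pi\Gamma'}\int_{-\pi}^{\pi}\Phi(\omega)e^{il\omega}\,d\omega .
$$

These matrices are real, $C_{-l}=C_l^{\mathsf T}$, and $C_0$ has unit diagonal. The kernel $(C_{t-t'})_{kk'}$ is positive semidefinite because $\Phi$ is. It is therefore the Gram kernel of unit vectors, which is property 1. Property 2 follows from the lower left block of $\Phi$. Finally, the Fourier coefficients of $1/\chi$ are $\beta^{|l|}/(1-\beta^2)$, and $(C_l)$ is their convolution with a finitely supported sequence. This gives property 3. $\square$
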